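# UNIFORM ERROR BOUNDS FOR NESTEROV'S SMOOTHING OF GENERALIZED FERMAT–TORRICELLI PROBLEMS AND BODIES OF CONSTANT WIDTH

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask for which dynamics $F\subset\mathbb R^n$, $n\ge2$, Nesterov's smoothing with the Euclidean prox-function and parameter $\mu$ moves the solutions of the generalized Fermat–Torricelli problem by at most $C\mu$, with $C$ independent of the number and the position of the given points. For unconstrained problems we express the best constant in terms of $F$ and the prox-center. If the boundary of $F$ is of class $C^2$, this constant is finite if and only if $F$ has constant width. We also characterize its finiteness for all normally smooth dynamics, where a curvature inequality must be added, and for all planar dynamics. The constant is finite for every polytope. Among the $\ell_p$-norms it is finite only for $p=1,2,\infty$, with values $\sqrt n$, $1$, and $\sqrt{(n-1)n(2n-1)/6}$ when the prox-center is the origin. A bound that is also uniform over convex constraint sets holds exactly when $F$ is a Euclidean ball centered at the prox-center.

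**Key words.** generalized Fermat–Torricelli problem, Nesterov's smoothing technique, error bound, constant width, Huber estimator

**AMS subject classifications.** 49K40, 52A20, 90B85, 90C31

## 1. Introduction.

The *Fermat–Torricelli problem* asks for a location whose total distance to finitely many given points is least. In its generalized form, distance is measured by

$$\sigma_F(z):=\max\{\langle z,u\rangle\mid u\in F\},$$

where the *dynamic* $F\subset\mathbb R^n$ is a compact convex set with $0\in\operatorname{int}F$; see [4, 8]. Nam, An, Rector, and Sun [8] proposed to solve this problem by Nesterov's smoothing technique [10]. Given a *prox-center* $\bar u\in F$ and $\mu\ge0$, put

$$f_\mu(z):=\max\Big\{\langle z,u\rangle-\frac\mu2\|u-\bar u\|^2\ \Big|\ u\in F\Big\}.\tag{1}$$

For points $a_1,\dots,a_m$, not necessarily distinct, and a nonempty closed convex set $\Omega$, consider the problem

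$$\text{minimize } H_\mu(x):=\sum_{i=1}^m f_\mu(x-a_i)\text{ subject to }x\in\Omega,\tag{2}$$

and denote its solution set by $S_\mu$. The original problem is the case $\mu=0$, while [8, Algorithm 2] solves (2) for some $\mu>0$. Related smoothings are used in later work on location and clustering; see, e.g., [9, 16].

The approximation is justified by an estimate of *values* [8, Proposition 3.6]:

$$0\le H_0(x)-H_\mu(x)\le\frac{m\mu}2\max_{u\in F}\|u-\bar u\|^2.\tag{3}$$

What one wants from a location problem, however, is the location. In this paper we ask whether it is accurate to the same order, whatever the data. That is, we ask for which $F$ there is a constant $C$ such that

$$d(x;S_0)\le C\mu\quad\text{for all } m,\ \ a_1,\dots,a_m,\ \ \mu>0,\ \text{ and } x\in S_\mu.\tag{4}$$

For $\Omega=\mathbb R^n$ and $\bar u=0$, let $\mathcal E(F)\le\infty$ be the least such $C$. Let $\mathcal L(F)\ge\mathcal E(F)$ be the least Lipschitz constant of $\mu\mapsto S_\mu$ on $[0,\infty)$, in the Hausdorff metric, that is valid for all data.

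Earlier results concern values or a fixed instance. Smoothings with the least error in value were characterized in [12]. For the Euclidean norm, (3) and the growth inequality of Minsker and Strawn [7, Theorem 2.3] give $d(x;S_0)=O(\sqrt\mu)$, with a constant that blows up as the points approach a line. In this case $S_\mu$ consists of multivariate versions of Huber's estimator [3], whose passage to the median as $\mu\to0$ is discussed in [5]. Li and Swetits [6] proved that the Huber solution set of a given linear $\ell_1$ regression problem is Lipschitz in $\mu$. A different uniform property of Fermat–Torricelli points, robustness to outliers, is studied in [2].

We give exact formulas for $\mathcal E(F)$ and $\mathcal L(F)$ for every dynamic and draw the following conclusions.

* If $\operatorname{bd}F$ is of class $C^2$, then $\mathcal E(F)<\infty$ if and only if $F$ has *constant width*. For normally smooth $F$, the exact condition is constant width together with a curvature inequality, which cannot be omitted in $\mathbb R^3$.
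* In the plane, $\mathcal E(F)<\infty$ if and only if the crossing points of the normal lines at regular boundary points form a bounded set.
* Every polytope has $\mathcal L(F)<\infty$. For the $\ell_\infty$-norm the best constant grows like $n^{3/2}$, although the bound (3) does not depend on $n$.
* For every normally smooth symmetric $F$ other than a Euclidean ball, the error in location does not even tend to zero uniformly over data in a fixed ball. This includes all nonspherical ellipsoids centered at the origin.

The cases of the $\ell_1$-norm and the Euclidean norm are elementary, and we claim no priority for them. To our knowledge, the general formulas, the characterizations, and the constant for the $\ell_\infty$-norm are new. For arbitrary nonsmooth dynamics in dimension $n\ge3$ we obtain the formulas but not a complete geometric classification.

Section 2 describes the possible displacements of the solutions. Section 3 uses this description to treat unconstrained problems. Constraints and target sets are considered in section 4, and section 5 contains examples.

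We assume throughout that $n\ge2$. The Euclidean norm and its closed unit ball are $\|\cdot\|$ and $\mathbb B$, and $\|F\|:=\max\{\|u\|\mid u\in F\}$. We write $d(\cdot;\Theta)$, $\pi(\cdot;\Theta)$, and $N(\cdot;\Theta)$ for the Euclidean distance, the Euclidean projection, and the normal cone, and we abbreviate $\pi:=\pi(\cdot;F)$. A point $u\in\operatorname{bd}F$ is *regular* if $N(u;F)$ is a ray. In the terminology of [8], $F$ is *normally smooth* if all its boundary points are regular, and *normally round* if it is strictly convex. Standard facts on convex functions and convex bodies are taken from [11, 13].

## 2. Nesterov's smoothing technique and displacement sets.

The subgradients of $f_\mu$ at $z$ are the maximizers in (1). Hence, for $\mu\ge0$,

$$u\in\partial f_\mu(z)\iff u\in F\ \text{ and }\ z-\mu(u-\bar u)\in N(u;F).\tag{5}$$

For $\mu>0$ this says that $\nabla f_\mu(z)=\pi(\bar u+z/\mu)$. We first note that remote points act as linear terms.

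LEMMA 2.1. *Let $D$ be the set of points at which $\sigma_F$ is differentiable.*

(i) *If $e\in D$, $\mu\ge0$, and $u_s\in\partial f_\mu(se+z_s)$ with $z_s$ bounded, then $u_s\to\nabla\sigma_F(e)$ as $s\to\infty$.*

(ii) *Every vector is a finite nonnegative combination of vectors $\nabla\sigma_F(e)$, $e\in D$.*

*Proof.* By (5), every cluster point $u$ of $u_s$ satisfies $e\in N(u;F)$, which gives (i). If $\alpha\ne0$ and $e\to-\alpha$ within the dense set $D$, then $\langle\alpha,\nabla\sigma_F(e)\rangle\to-\sigma_F(-\alpha)<0$. Thus the gradients lie in no closed half-space bounded by a hyperplane through the origin, which gives (ii). ∎

In the rest of this section and in section 3 we take $\Omega=\mathbb R^n$. By (5), moving the prox-center from $0$ to $\bar u$ translates $S_\mu$ by $-\mu\bar u$. We therefore also take $\bar u=0$. Then $f_\mu$ is coercive and has $0$ as its only minimizer.

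DEFINITION 2.2. *For $0\le\lambda<1$ and $\xi\in\mathbb R^n$, let*

$$\Delta_\lambda(\xi):=\{\pi(\xi+b)-p\mid b\in\mathbb R^n,\ p\in\partial f_\lambda(\lambda\xi+b)\}.$$

*The* displacement sets *of $F$ are*

$$K_\lambda:=\{\xi\mid 0\in\operatorname{int}\operatorname{conv}\Delta_\lambda(\xi)\}\quad\text{and}\quad K:=\bigcup_{0\le\lambda<1}K_\lambda.$$

Here $p=\pi(\xi+b/\lambda)$ if $\lambda>0$, and $p\in\partial\sigma_F(b)$ if $\lambda=0$. By separation, $\xi\notin K_\lambda$ if and only if $\langle\eta,\cdot\rangle\ge0$ on $\Delta_\lambda(\xi)$ for some $\eta\neq0$. The choice $b=0$ shows that $\operatorname{int}F\subset K_0$.

If $0\le\nu<\mu$ and $x-y=(\mu-\nu)\xi$, the substitution $b=(x-a)/\mu-\xi$ gives

$$\nabla f_\mu(x-a)-\partial f_\nu(y-a)\subset\Delta_{\nu/\mu}(\xi)\quad\text{for all }a\in\mathbb R^n.\tag{6}$$

It is convenient to allow *weighted problems*, in which $H_\mu(x)=\sum_ic_if_\mu(x-a_i)$ with $c_i>0$.

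THEOREM 2.3. *Let $0\le\nu<\mu$ and $\lambda:=\nu/\mu$.*

(i) *For every weighted problem,*

$$S_\mu\subset S_\nu+(\mu-\nu)\overline{K_\lambda}\quad\text{and}\quad S_\nu\subset S_\mu-(\mu-\nu)\overline{K_\lambda}.$$

*This remains true when the same linear function is added to $H_\mu$ and $H_\nu$, provided that both solution sets are nonempty.*

(ii) *For every $\xi\in K_\lambda$ there is a weighted problem with $S_\mu=\{\mu\xi\}$ and $S_\nu=\{\nu\xi\}$.*

*Proof.* (i) Fix $x\in S_\mu$. For a Gaussian density $\gamma$ and $t\ge0$, define

$$G_t(y):=\int f_t(y-a)\gamma(a)\,da.$$

This function is nonnegative, convex, and coercive. Since $f_t$ is Lipschitz, $G_t$ can be differentiated under the integral sign. After translating $\gamma$, we may assume that $x$ minimizes $G_\mu$. Then $x$ minimizes $H_\mu+\varepsilon G_\mu$ for every $\varepsilon>0$.

Let $y_\varepsilon$ minimize $H_\nu+\varepsilon G_\nu$. Comparison with a point $y'\in S_\nu$ gives

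$$G_\nu(y_\varepsilon)\le G_\nu(y')\quad\text{and}\quad H_\nu(y_\varepsilon)\le H_\nu(y')+\varepsilon G_\nu(y').$$

Thus $y_\varepsilon$ has a cluster point in $S_\nu$ as $\varepsilon\downarrow0$. It suffices to show that $\xi:=(x-y_\varepsilon)/(\mu-\nu)$ belongs to $K_\lambda$.

Subtracting the optimality conditions, we find $p_i\in\partial f_\nu(y_\varepsilon-a_i)$ such that

$$\sum_ic_i\big(\nabla f_\mu(x-a_i)-p_i\big)+\varepsilon\int\big(\nabla f_\mu(x-a)-\nabla f_\nu(y_\varepsilon-a)\big)\gamma(a)\,da=0.$$

A common linear term cancels in this subtraction. Suppose that $\langle\eta,\cdot\rangle\ge0$ on $\Delta_\lambda(\xi)$ for some $\eta\ne0$. By (6), the integrand must be orthogonal to $\eta$ almost everywhere. The continuous function $\varphi(b):=\langle\eta,\pi(\xi+b)\rangle$ therefore satisfies

$$\varphi(b)=\langle\eta,\nabla f_\lambda(\lambda\xi+b)\rangle\quad\text{for almost all }b.$$

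If $\lambda>0$, the right side is $\varphi(b/\lambda)$, so $\varphi(b)=\varphi(\lambda b)$ for all $b$. If $\lambda=0$, the right side is homogeneous of degree zero, so $\varphi(b)=\varphi(b/2)$ for all $b$. In both cases iteration gives $\varphi\equiv\varphi(0)$. This is impossible because the range $F$ of $\pi$ has interior points. The first inclusion follows.

For the second inclusion, fix a point of $S_\nu$, translate $\gamma$ so that this point minimizes $G_\nu$, and repeat the argument with minimizers of $H_\mu+\varepsilon G_\mu$.

(ii) By scaling we may take $\mu=1$. Consider

$$M:=\{(p,\pi(\xi+b)-p)\mid b\in\mathbb R^n,\ p\in\partial f_\lambda(\lambda\xi+b)\}\subset\mathbb R^{2n}.$$

Suppose that a linear functional $(\alpha,\eta)$ is nonnegative on $M$. Taking $b=se$ with $e\in D$ and $s\to\infty$, we obtain $\alpha=0$ from Lemma 2.1. Then $\eta=0$ because $\xi\in K_\lambda$. Hence $M$ generates $\mathbb R^{2n}$ as a convex cone. Any finite family in $M$ can consequently be enlarged to a finite family that has a vanishing combination with positive coefficients $c_i$.

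Apply this to an element with $b=-\xi$ and the element with $b=-\lambda\xi$, $p=0$. With $a_i:=-b_i$ we get

$$\sum_ic_i\nabla f_1(\xi-a_i)=0\quad\text{and}\quad\sum_ic_ip_i=0,\qquad p_i\in\partial f_\lambda(\lambda\xi-a_i).$$

Summing the subgradient inequalities shows that $\xi\in S_1$ and $\lambda\xi\in S_\lambda$. In the first sum, the inequality for $a_i=\xi$ is strict away from $\xi$. In the second, the inequality for $a_i=\lambda\xi$, $p_i=0$ is strict away from $\lambda\xi$. Both solutions are therefore unique. ∎

COROLLARY 2.4. *For every dynamic $F$,*

$$\|F\|\le\mathcal E(F)=\sup_{\xi\in K_0}\|\xi\|\le\sup_{\xi\in K}\|\xi\|=\mathcal L(F).$$

*Proof.* For weighted problems this follows from Theorem 2.3 and $\operatorname{int}F\subset K_0$. In part (ii) of the theorem, approximate the weights by rational ones. The solution sets converge because the limiting solutions are unique. After denominators are cleared, rational weights amount to repeating points in (2). ∎

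For a general prox-center, the best constants are obtained by replacing $\|\xi\|$ with $\|\xi-\bar u\|$.

To bound $K$ we use the derivative $J(y)$ of $\pi=\nabla f_1$. It exists almost everywhere and is symmetric and positive semidefinite. Since $\pi$ is constant on the segment $[\pi(y),y]$, we have $J(y)(y-\pi(y))=0$.

PROPOSITION 2.5. *Suppose that $\eta\ne0$ and*

$$\langle\eta,J(y)(\xi-\pi(y))\rangle\ge0\quad\text{for almost all }y\in\mathbb R^n.\tag{7}$$

*Then $\langle\eta,\cdot\rangle\ge0$ on $\Delta_\lambda(\xi)$ for all $\lambda\in[0,1)$. In particular, $\xi\notin K$.*

*Proof.* Let $\varphi(b):=\langle\eta,\pi(\xi+b)\rangle$. By Fubini's theorem, for almost every $b$ we have

$$\frac d{ds}\varphi(sb)=-\frac1s\langle\eta,J(y)(\xi-\pi(y))\rangle\le0,\qquad y=\xi+sb,$$

for almost all $s>0$. Since $\varphi$ is Lipschitz, $s\mapsto\varphi(sb)$ is nonincreasing on $[0,\infty)$ for almost every $b$, and hence for every $b$. This settles the case $\lambda>0$.

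If $p\in\partial\sigma_F(b)$, then $p=\pi(p+sb)$ for all $s\ge1$. Consequently,

$$\langle\eta,p\rangle=\varphi(sb+p-\xi)\le\varphi\Big(b+\frac{p-\xi}s\Big).$$

Letting $s\to\infty$ settles the case $\lambda=0$. ∎

## 3. Error bounds for problems involving points.

We begin with necessary conditions. The following elementary fact will be used twice:

$$\text{if } u-c\text{ is parallel to the normal at every regular }u\in\operatorname{bd}F,\text{ then }F\text{ is a ball with center }c.\tag{8}$$

Indeed, the radial parametrization of $\operatorname{bd}F$ over the unit sphere is Lipschitz, and almost every boundary point is regular. The Lipschitz function $\|u-c\|^2$ then has zero derivative almost everywhere on the sphere, so it is constant.

Recall that $F$ has *constant width* $w$ if $\sigma_F(v)+\sigma_F(-v)=w$ for all unit vectors $v$, that is, if $F-F=w\mathbb B$.

PROPOSITION 3.1. *Suppose that $\mathcal E(F)<\infty$, and fix $t>\mathcal E(F)+\|F\|$.*

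(i) *If $u\in\operatorname{bd}F$ is regular with outer unit normal $v$, then*

$$\langle v,\pi(u+tv+b)-p\rangle\ge0\quad\text{for all }b\in\mathbb R^n\text{ and }p\in\partial\sigma_F(b).\tag{9}$$

(ii) *If $F$ is normally smooth, then it has constant width.*

(iii) *If $F=-F$ is normally smooth or normally round, then it is a Euclidean ball.*

*Proof.* (i) The point $\xi:=u+tv$ is not in $K_0$, so $\langle\eta,\cdot\rangle\ge0$ on $\Delta_0(\xi)$ for some $\eta\ne0$. The choice $b=0$ gives $\eta\in N(u;F)$. Thus $\eta$ is a positive multiple of $v$.

(ii) Let $v$ be a unit vector, $u\in\partial\sigma_F(v)$, and $u'\in\partial\sigma_F(-v)$. Apply (9) with $b:=u'-u-tv$ and any $p\in\partial\sigma_F(b)$. It gives $\langle v,p\rangle\le\langle v,u'\rangle$, so $-v\in N(p;F)$. We also have $b\in N(p;F)$, and $p$ is regular. Hence $b$ is parallel to $v$, and so is $u-u'$.

Thus every subgradient of the width function $\sigma_F(\cdot)+\sigma_F(-\,\cdot)$ at $v$ is parallel to $v$. The width has zero derivative along the unit sphere and is constant there.

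(iii) A symmetric body of constant width is a ball, which covers the normally smooth case. Suppose that $F$ is normally round, and let $u$ be regular with normal $v$. Then $\partial\sigma_F(-v)=\{-u\}$, and $-u$ is regular. The argument in (ii) applies with $p=u'=-u$ and shows that $u$ is parallel to $v$. Now use (8). ∎

Suppose that $F$ has constant width $w$. Then $F$ is strictly convex and has diameter $w$. Its support points $u(v):=\nabla\sigma_F(v)$, $v\neq0$, satisfy

$$u(e)-u(-e)=we\quad\text{and}\quad\|u(v)-u(e)\|\le w\|v-e\|\qquad\text{for unit }v,e.\tag{10}$$

To see the inequality, expand $\|u(v)-u(e)+we\|^2\le w^2$, add the same relation with $v$ and $e$ exchanged, and apply the Cauchy–Schwarz inequality.

It follows that $R(e):=\nabla^2\sigma_F(e)$ exists for almost every unit $e$. We have $R(e)e=0$, and the eigenvalues of $R(e)$ on $e^\perp$ are the principal radii of curvature.

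The locally Lipschitz map $z\mapsto z+u(z)$ sends $\mathbb R^n\setminus\{0\}$ onto $\mathbb R^n\setminus F$ and sends null sets to null sets. Differentiating $\pi(z+u(z))=u(z)$, we obtain for almost all $y\notin F$

$$\pi(y)=u(e),\qquad J(y)=R(e)\big(R(e)+\tau I\big)^{-1},\tag{11}$$

where $y-\pi(y)=\tau e$, $\tau>0$, and $\|e\|=1$.

Condition (9) will give a one-sided inequality for $R(e)$, whereas (7) requires one for all the matrices in (11). The next lemma closes this gap. Its second part is the $K$-functional argument of nonlinear interpolation theory; see [15]. For a positive semidefinite matrix $R$, write $|v|_R:=\langle Rv,v\rangle^{1/2}$.

LEMMA 3.2. *Let $R$ be symmetric and positive semidefinite, and let $\Gamma:\mathbb R^n\to\mathbb R^n$ be Lipschitz with constant $\ell$.*

(i) *If $\langle Rv,\Gamma(v)\rangle\ge0$ for all $v$, then $|\Gamma(v)|_R\le\kappa_n\ell\,|v|_R$ for all $v$, where $\kappa_n$ depends only on $n$.*

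(ii) *If $C\ge\ell$ and $|\Gamma(v)|_R\le C|v|_R$ for all $v$, then $|\Gamma(v)|_J\le C|v|_J$ for all $v$ and all $J=R(R+\tau I)^{-1}$ with $\tau>0$.*

*Proof.* (i) Choose orthonormal coordinates in which $R=\operatorname{diag}(r_1^2,\dots,r_n^2)$ with $r_1\ge\dots\ge r_n\ge0$. We prove by downward induction on $i$ that

$$r_i|\Gamma_i(v)|\le C_i|v|_R\ \text{ for all }v,\qquad\text{where } C_i:=2\ell+\sqrt2\sum_{j>i}C_j.$$

We may assume that $r_i>0$. Given $v$, choose $s$ with $|s|>|v|_R$ and $s\Gamma_i(v)\le0$, and put

$$v':=(0,\dots,0,s/r_i,v_{i+1},\dots,v_n).$$

Then $|v'|_R\le\sqrt2|s|$. Since $r_i\le r_j$ for $j\le i$, we also have $r_i\|v-v'\|\le|v|_R+|s|\le2|s|$. The Lipschitz property and the induction hypothesis give

$$\begin{aligned}0\le\langle Rv',\Gamma(v')\rangle&=sr_i\Gamma_i(v')+\sum_{j>i}(r_jv_j)\,r_j\Gamma_j(v')\\&\le-|s|\,r_i|\Gamma_i(v)|+2\ell s^2+\sqrt2s^2\sum_{j>i}C_j.\end{aligned}$$

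Divide by $|s|$ and let $|s|\downarrow|v|_R$. This completes the induction, and (i) follows by summing squares.

(ii) Diagonalizing $R$ shows that

$$|v|_J^2=\min\{\|v-v'\|^2+\tau^{-1}|v'|_R^2\mid v'\in\mathbb R^n\}.$$

If $v'$ attains this minimum, then

$$|\Gamma(v)|_J^2\le\|\Gamma(v)-\Gamma(v')\|^2+\tau^{-1}|\Gamma(v')|_R^2\le C^2|v|_J^2.\qquad∎$$

We can now answer our question for all normally smooth dynamics.

THEOREM 3.3. *Suppose that $F$ is normally smooth. Then the following are equivalent:*

(i) $\mathcal E(F)<\infty$.

(ii) $\mathcal L(F)<\infty$.

(iii) *$F$ has constant width $w$, and there is a constant $C$ such that*

$$|u(v)-u(e)|_{R(e)}\le C\,|v|_{R(e)}\tag{12}$$

*for all unit vectors $v$ and all unit vectors $e$ at which $R(e)$ exists.*

*Moreover,* (iii) *implies $K\subset F+\max\{C,2w\}\mathbb B$, even without normal smoothness.*

*Proof.* For a body of constant width and a unit vector $e$, define

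$$\Gamma(v):=\|v\|\,(u(v)-u(e)),\qquad\Gamma(0):=0.$$

This map is positively homogeneous and Lipschitz with constant $2w$. Indeed, for $\|v\|\ge\|v'\|>0$,

$$\Gamma(v)-\Gamma(v')=(\|v\|-\|v'\|)(u(v)-u(e))+\|v'\|(u(v)-u(v')).$$

Each term has norm at most $w\|v-v'\|$, the first because $F$ has diameter $w$ and the second by (10).

Clearly (ii) implies (i). Assume (i). By Proposition 3.1, $F$ has constant width and (9) holds. Fix unit vectors $v,e$ such that $R:=R(e)$ exists. Let $\xi:=u(v)+tv$ and $q_s:=\pi(\xi+se)$. For large $s$,

$$q_s=u\Big(e+\frac{\xi-q_s}s\Big).$$

Hence $q_s\to u(e)$ and $s(q_s-u(e))\to R(\xi-u(e))$. Using (9) with $b=se$, we get

$$\langle Rv,\Gamma(v)+tv\rangle\ge0.$$

By homogeneity this holds for all $v\in\mathbb R^n$. Lemma 3.2(i), applied to $\Gamma+tI$, gives (12) with $C=\kappa_n(2w+t)+t$. This constant does not depend on $e$, so (iii) holds.

Assume (iii), and increase $C$ if necessary so that $C\ge2w$. A point $\xi\notin F+C\mathbb B$ has the form $u(v)+tv$ with $\|v\|=1$ and $t>C$. We verify (7) for $\eta=v$. If $y\in\operatorname{int}F$, then $J(y)=I$ and $\langle v,\xi-y\rangle>0$. For almost every $y\notin F$, formula (11) and Lemma 3.2(ii) give, with $J=J(y)$,

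$$\langle v,J(\xi-u(e))\rangle=t|v|_J^2+\langle Jv,\Gamma(v)\rangle\ge(t-C)|v|_J^2\ge0.$$

Thus $\xi\notin K$, and (ii) follows from Corollary 2.4. ∎

In the plane, and for sufficiently regular boundaries in any dimension, constant width alone is enough.

COROLLARY 3.4. (i) *If $F$ is a planar body of constant width, or a Euclidean ball in any dimension, then $K_0=K=\operatorname{int}F$. Hence $S_\mu\subset S_0+\mu F$ and $\mathcal E(F)=\mathcal L(F)=\|F\|$.*

(ii) *If $F$ has constant width $w$ and $F=F'+r\mathbb B$ with $F'$ compact and convex and $r>0$, then*

$$\mathcal L(F)\le\|F\|+\sqrt{2w^3/r}.$$

(iii) *Suppose that $\operatorname{bd}F$ is of class $C^2$, or that $n=2$ and $F$ is normally smooth. Then $\mathcal E(F)<\infty$ if and only if $F$ has constant width.*

*Proof.* Let $v,e$ be unit vectors and $P:=I-ee^\top$. Choose $e'\in\{e,-e\}$ with $\langle v,e'\rangle\ge0$, and put $z:=u(v)-u(e')$. By (10), $Pz=P(u(v)-u(e))$.

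(i) Write $\xi\notin\operatorname{int}F$ as $u(v)+tv$ with $t\ge0$. In both cases the matrix in (11) is a nonnegative multiple of $P$. Since $\langle v,z\rangle\ge0\ge\langle e',z\rangle$,

$$\langle v,P(\xi-u(e))\rangle=t\|Pv\|^2+\langle v,z\rangle-\langle v,e'\rangle\langle e',z\rangle\ge0.$$

Also $\langle v,\xi-y\rangle\ge0$ for $y\in F$. Thus (7) holds with $\eta=v$.

(ii) We have $R(e)\preceq wP$ by (10), and $R(e)\succeq rP$ because $\sigma_F-r\|\cdot\|$ is convex. Furthermore, $\|z\|\le w\|v-e'\|\le\sqrt2\,w\|Pv\|$. Hence (12) holds with $C=\sqrt{2w^3/r}$. This number is at least $2w$ because $r\le w/2$, so Theorem 3.3 gives the bound.

(iii) Necessity is Proposition 3.1(ii). Sufficiency follows from (i) and (ii), since a convex body with $C^2$ boundary has a ball as a Minkowski summand by Blaschke's rolling theorem; see [13, section 3.2]. ∎

Polytopes satisfy the error bound for a different reason. The next result is akin to the boundedness of weighted least squares solutions, uniformly in the weights [1, 14].

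THEOREM 3.5. *If $F$ is a polytope, then $\mathcal L(F)<\infty$.*

*Proof.* For almost every $y$, the matrix $J(y)$ is the orthogonal projector onto the subspace parallel to a face of $F$, possibly $F$ itself. Choose a finite set $\mathcal A=-\mathcal A$ such that each of these projectors is a nonnegative combination of the matrices $\alpha\alpha^\top$, $\alpha\in\mathcal A$. The left side of (7) is then a nonnegative combination of the products $\langle\alpha,\eta\rangle\langle\alpha,\xi-\pi(y)\rangle$. As $\mathcal A$ is symmetric, (7) holds whenever

$$\langle\alpha,\xi\rangle\ge\sigma_F(\alpha)\quad\text{for all }\alpha\in\mathcal A\text{ with }\langle\alpha,\eta\rangle>0.\tag{13}$$

Let $Q(\xi)$ be the polyhedron defined by those inequalities $\langle\alpha,x\rangle\le\sigma_F(\alpha)$, $\alpha\in\mathcal A$, that $\xi$ satisfies strictly. It contains $\xi$. If it is unbounded, each of its nonzero recession directions $\eta$ satisfies (13), and so $\xi\notin K$. Thus $K$ is covered by the bounded polyhedra $Q(\xi)$, of which there are finitely many. ∎

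The numerical tests in [8] use the $\ell_1$-, $\ell_2$-, and $\ell_\infty$-norms. These turn out to be the only $\ell_p$-norms that satisfy (4).

THEOREM 3.6. *Let $\sigma_F=\|\cdot\|_p$ with $1\le p\le\infty$. Then*

$$\mathcal E(F)=\mathcal L(F)=\begin{cases}\sqrt n,&p=1,\\ 1,&p=2,\\ \sqrt{(n-1)n(2n-1)/6},&p=\infty,\\ \infty&\text{otherwise.}\end{cases}$$

*For $p=\infty$, both $\overline{K_0}$ and $\overline K$ consist of the vectors whose absolute coordinates, ordered as $\xi_1^*\ge\dots\ge\xi_n^*$, satisfy*

$$\xi_k^*-\xi_{k+1}^*\le1\ \text{ for }k<n,\qquad\xi_{n-1}^*+\xi_n^*\le1.\tag{14}$$

*Proof.* For $1<p<\infty$, use Proposition 3.1(iii) and Corollary 3.4(i). Let $\mathbf e_1,\dots,\mathbf e_n$ be the standard basis. For $p=1$ we have $F=[-1,1]^n$ and can take $\mathcal A=\{\pm\mathbf e_i\}$. The only bounded $Q(\xi)$ is $F$, so $\overline{K_0}=\overline K=F$.

Let $p=\infty$, so that $F=\operatorname{conv}\{\pm\mathbf e_i\}$. Take $\mathcal A:=\{\pm\mathbf e_i\pm\mathbf e_j\mid i\ne j\}$, on which $\sigma_F=1$. A proper face has orthonormal vertices $v_1,\dots,v_k$, and its projector is

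$$\frac1k\sum_{i<j}(v_i-v_j)(v_i-v_j)^\top.$$

The identity is a positive multiple of $\sum_{\alpha\in\mathcal A}\alpha\alpha^\top$. Thus $\mathcal A$ is admissible in the preceding proof.

By symmetry it suffices to consider $\xi_1\ge\dots\ge\xi_n\ge0$. The vectors

$$\alpha_k:=\mathbf e_k-\mathbf e_{k+1}\quad(k<n),\qquad\alpha_n:=\mathbf e_{n-1}+\mathbf e_n$$

form a basis, and $\langle\alpha_k,\xi\rangle\ge0$ for all $k$. Up to sign, every element of $\mathcal A$ is a combination of these vectors with nonnegative integer coefficients. Therefore, if $\langle\alpha_k,\xi\rangle\ge1$ for some $k$, the $k$th vector $\eta$ of the dual basis satisfies (13), and $\xi\notin K$.

Suppose instead that $\langle\alpha_k,\xi\rangle<1$ for all $k$. Write $\alpha_k=v-v'$, where $[v,v']$ is an edge of $F$, and let $b:=s(v+v')$ with $s$ large. Then $\partial\sigma_F(b)=[v,v']$, and

$$\pi(\xi+b)=\tfrac12(v+v')+\tfrac12\langle\alpha_k,\xi\rangle\alpha_k$$

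lies strictly between $v$ and $v'$. Hence $\Delta_0(\xi)$ contains positive multiples of $\alpha_k$ and $-\alpha_k$ for every $k$, so $\xi\in K_0$.

Taking closures proves (14). These inequalities imply $\xi_k^*\le n-k$ for $k<n$ and $(\xi_{n-1}^*)^2+(\xi_n^*)^2\le1$. The norm is therefore largest at $(n-1,n-2,\dots,1,0)$. ∎

In the plane a single condition covers all dynamics. Let $X$ be the set of intersection points of pairs of nonparallel normal lines of $F$ at regular boundary points.

THEOREM 3.7. *For any dynamic $F\subset\mathbb R^2$, each of the conditions $\mathcal E(F)<\infty$ and $\mathcal L(F)<\infty$ is equivalent to the boundedness of $X$.*

*Proof.* Let $\xi\in X$ be the intersection of the lines $u_i+\mathbb Re_i$, $i=1,2$, where $e_i$ is the outer normal at the regular point $u_i$. Put $a_i:=-se_i$. By (5), the function $f_t(x-a_i)-\langle u_i,x\rangle$ attains its minimum exactly on the ray $a_i+tu_i+\operatorname{cone}\{e_i\}$. For large $s$ and $t\in\{0,1\}$, these two rays meet exactly at $t\xi$. The sum of the two functions thus has the unique minimizer $t\xi$. Theorem 2.3(i) gives $\xi\in\overline{K_0}$. Hence $X$ is bounded if $\mathcal E(F)<\infty$.

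Conversely, suppose that $X\cup F\subset\rho\mathbb B$. There are at most countably many nonregular boundary points $u$, and $J=0$ in the interior of $u+N(u;F)$. For almost every $y$, therefore, either $y\in\operatorname{int}F$ and $J(y)=I$, or $J(y)=0$, or $J(y)$ is a positive multiple of $\tau\tau^\top$, where $\tau$ is a unit tangent at the regular point $\pi(y)$.

Let $\xi\in K$. By Proposition 2.5, the corresponding vectors $J(y)(\xi-\pi(y))$ generate $\mathbb R^2$ as a convex cone. Some finite spanning family of them thus has a vanishing positive combination. Collecting the terms with $J=I$, we obtain

$$c_0(\xi-u_0)+\sum_{j\ge1}c_j\tau_j\tau_j^\top(\xi-u_j)=0.\tag{15}$$

Here $u_0\in F$, $c_0\ge0$, and $c_j>0$ for $j\geq1$. Moreover, either $c_0>0$ or the $\tau_j$ span $\mathbb R^2$.

The function $\psi(x):=\sum_{j\ge1}c_j\langle\tau_j,x-u_j\rangle^2$ has a minimizer $\xi'\in\rho\mathbb B$. Indeed, a least squares solution of a system of full column rank is a convex combination of the solutions of its nonsingular square subsystems [1]. So if the $\tau_j$ span $\mathbb R^2$, the unique minimizer lies in $\operatorname{conv}X$. Otherwise we take the weighted mean of the $u_j$, or $0$ if the sum is empty.

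By (15), $\xi$ minimizes $c_0\|x-u_0\|^2+\psi(x)$. If $c_0=0$, then $\xi=\xi'$. If $c_0>0$, then $\|\xi-u_0\|\le\|\xi'-u_0\|\le2\rho$. Thus $\mathcal L(F)\le3\rho$. ∎

*Remark* 3.8. The scheme of [8, Remark 3.7] solves (2) for decreasing parameters $\mu_k$ and starts each stage from the previous output. An exact solution of stage $k$ lies within $\mathcal L(F)(\mu_k-\mu_{k+1})$ of a solution of the next stage, and within $\mathcal E(F)\mu_k$ of $S_0$. When these constants are finite, the last parameter can be chosen before the data are seen. The error from solving a stage inexactly is a separate matter that we do not estimate.

## 4. Error bounds for problems involving constraints and sets.

We now allow a general constraint set $\Omega$ and a general prox-center. The upper bounds in this section rest on the following lemma.

LEMMA 4.1. *Let $\varphi,\psi:\mathbb R^n\to\mathbb R$ be convex, and let $\delta\ge0$. Suppose that*

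$$\langle g-h,x-y\rangle\ge0\quad\text{whenever }g\in\partial\varphi(x),\ h\in\partial\psi(y),\ \|x-y\|>\delta.\tag{16}$$

*Then every minimizer of either function on $\Omega$ is within distance $\delta$ of a minimizer of the other on $\Omega$.*

*Proof.* The hypothesis is symmetric in the two functions. Let $x$ minimize $\varphi$ on $\Omega$, and let $y_\varepsilon$ minimize $\psi+\frac\varepsilon2\|\cdot-x\|^2$ on $\Omega$. The optimality conditions provide $g\in\partial\varphi(x)$ and $h\in\partial\psi(y_\varepsilon)$ with

$$\langle g,x-y_\varepsilon\rangle\le0\quad\text{and}\quad\langle h,x-y_\varepsilon\rangle\ge\varepsilon\|x-y_\varepsilon\|^2.$$

By (16), $\|x-y_\varepsilon\|\le\delta$. Any cluster point of $y_\varepsilon$ as $\varepsilon\downarrow0$ minimizes $\psi$ on $\Omega$. ∎

Condition (16) is preserved under sums, so it can be checked one target at a time.

THEOREM 4.2. *There is a constant $C$ for which* (4) *holds for all nonempty closed convex sets $\Omega$ if and only if $F=\bar u+\rho\mathbb B$ for some $\rho>0$. In that case $\mu\mapsto S_\mu$ is Lipschitz with constant $\rho$, and $\rho$ is the least constant in* (4).

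*Proof.* Let $F=\bar u+\rho\mathbb B$. Apart from the linear term $\langle\bar u,\cdot\rangle$, which cancels in (16), $f_\mu$ is the smoothing generated by $\rho\mathbb B$ with prox-center $0$. For this dynamic, the proof of Corollary 3.4(i) verifies (7) with $\eta=\xi$ whenever $\|\xi\|\ge\rho$. By Proposition 2.5 and (6), the pair $H_\mu,H_\nu$ satisfies (16) with $\delta=\rho|\mu-\nu|$. Lemma 4.1 gives the Lipschitz bound. Corollary 2.4 shows that $\rho$ cannot be improved even for $\Omega=\mathbb R^n$.

Suppose that $F$ is not a ball centered at $\bar u$. By (8), there is a regular point $u$ whose outer normal $e$ is not parallel to $u-\bar u$. By (5), the function $\varphi_t:=f_t-\langle u,\cdot\rangle$ attains its minimum exactly on $t(u-\bar u)+\operatorname{cone}\{e\}$. For $s>0$, let

$$\Omega:=[0,\ u-\bar u+se].$$

The unique minimizers of $\varphi_0$ and $\varphi_1$ on $\Omega$ are its two endpoints. Their distance tends to infinity with $s$.

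It remains to replace the linear term by data points, with $s$ fixed. By Lemma 2.1(ii), write $-u=\sum_jc_j\nabla\sigma_F(e_j)$ with $c_j>0$. By Lemma 2.1(i), for $t\in\{0,1\}$,

$$f_t(x)+\sum_jc_j\big(f_t(x+ke_j)-f_t(ke_j)\big)\to\varphi_t(x)\quad\text{as }k\to\infty,$$

uniformly on $\Omega$. The minimizers converge to the respective endpoints. Approximating the weights by rational numbers and repeating points, we obtain instances of (2) that violate (4) for any given $C$. ∎

*Remark* 4.3. The failures of (4) come from the Euclidean prox-function. Replace $\|u-\bar u\|$ in (1) by the Minkowski gauge $\rho_F(u)$ of $F$. The smoothing becomes $\chi_\mu\circ\sigma_F$, where

$$\chi_\mu(s):=\max\{\theta s-\mu\theta^2/2\mid0\le\theta\le1\}$$

is Huber's function. Its subdifferential agrees with $\partial\sigma_F$ outside $\mu F^\circ$, where $F^\circ:=\{z\mid\sigma_F(z)\le1\}$. If $\|x-y\|>\mu\operatorname{diam}F^\circ$, one of the points $x-a_i$, $y-a_i$ lies outside $\mu F^\circ$. Then (16) follows from the monotonicity of one of the two subdifferentials.

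For this smoothing, therefore, (4) holds with $C=\operatorname{diam}F^\circ$ for all $F$ and $\Omega$. It fits Nesterov's scheme when $\rho_F^2$ is strongly convex, as it is for ellipsoidal norms and for $\sigma_F=\|\cdot\|_p$ with $2\le p<\infty$.

Finally, let $F=\mathbb B$ and $\bar u=0$, and replace the points by nonempty compact convex target sets $\Omega_i$. Define

$$T(x):=\sum_{i=1}^md(x;\Omega_i),\qquad T_\mu(x):=\sum_{i=1}^m\chi_\mu(d(x;\Omega_i)).$$

We have $\nabla T_\mu(x)=\sum_i\nabla f_\mu(x-\pi(x;\Omega_i))$. Thus $x$ minimizes $T_\mu$ on $\Omega$ exactly when it solves (2) with $a_i=\pi(x;\Omega_i)$. These points are the fixed points of the MM method [8, Algorithm 3] with smoothed subproblems.

PROPOSITION 4.4. *Suppose that each $\Omega_i$ is a nonempty intersection of closed balls of radius $r>0$. Then the Hausdorff distance between the sets of minimizers of $T_\mu$ and $T$ on $\Omega$ is at most $\delta:=\sqrt{\mu^2+2r\mu}$.*

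*Proof.* Fix a target $\Theta$, points with $\|x-y\|>\delta$, and subgradients $g\in\partial d(x;\Theta)$ and $h\in\partial d(y;\Theta)$. The smoothed term has gradient $\theta g$ at $x$, where $\theta:=\min\{1,d(x;\Theta)/\mu\}$. We have

$$\langle\theta g-h,x-y\rangle=\theta\langle g-h,x-y\rangle+(1-\theta)\langle h,y-x\rangle.$$

The first term is nonnegative by monotonicity. For the second we may assume that $\theta<1$ and $h\ne0$.

The vector $v:=h/\|h\|$ is normal to $\Theta$ at $\pi(y;\Theta)$. An intersection of balls of radius $r$ lies in each ball of radius $r$ that is tangent to a supporting hyperplane at the contact point, on the side of the set [17]. Hence $\Theta\subset c+r\mathbb B$ with $c:=\pi(y;\Theta)-rv$. Now $y=c+\beta v$ with $\beta\ge r$, and $\|x-c\|\le r+\mu$. Therefore

$$2\beta\langle v,x-y\rangle=\|x-c\|^2-\beta^2-\|x-y\|^2<(r+\mu)^2-r^2-\delta^2=0.$$

This proves (16), and Lemma 4.1 applies. ∎

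## 5. Examples.

The first example shows how badly (4) fails for smooth norms.

*Example* 5.1. Let $\Omega=\mathbb R^n$ and $\bar u=0$, and let $F=-F$ be normally smooth and not a Euclidean ball. By (8), some $u\in\operatorname{bd}F$ has an outer unit normal $e$ that is not parallel to $u$. Given $\mu>0$, consider the four points

$$\pm(e+\mu u),\qquad\pm(2e+\mu u).$$

They are not collinear, so the original problem has a unique solution [8, Proposition 3.5]. By symmetry, $S_0=\{0\}$. At every point of $[-e,e]$, however, (5) shows that the four smoothed gradients are $u,u,-u,-u$. Hence $[-e,e]\subset S_\mu$. The accelerated gradient method started at $e$ stays there, at distance $1$ from the solution.

Nonuniqueness is not the cause. Add the point $e$ with a small weight $\varepsilon>0$. Then $S_\mu=\{e\}$, while $S_0\to\{0\}$ as $\varepsilon\downarrow0$. The data depend on $\mu$, but they lie in $3\mathbb B$ for all $\mu\le1/\|F\|$.

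The next example shows that (12) cannot be dropped from Theorem 3.3.

*Example* 5.2. Choose a continuous function $\varrho$ on $[0,\pi/2]$ with $0<\varrho<1$ on $(0,\pi/2]$ such that

$$\varrho(\phi)=\exp(-\phi^{-4})\text{ for small }\phi>0,\qquad\varrho(\pi/2)=\tfrac12,\qquad\int_0^{\pi/2}\varrho(s)\cos s\,ds=\tfrac12.$$

Extend it to $[0,\pi]$ by $\varrho(\pi-\phi):=1-\varrho(\phi)$, and put

$$x(\phi):=\int_0^\phi\varrho(s)\cos s\,ds,\qquad z(\phi):=\int_\phi^{\pi/2}\varrho(s)\sin s\,ds.$$

Then $x(0)=x(\pi)=0$, and the arc $(x(\phi),0,z(\phi))$ has the outer normal $e=(\sin\phi,0,\cos\phi)$. Rotating it about the third axis gives a normally smooth and round dynamic $F\subset\mathbb R^3$. Differentiation verifies that

$$x(\phi)+x(\pi-\phi)=\sin\phi,\qquad z(\phi)-z(\pi-\phi)=\cos\phi.$$

Thus $u(e)-u(-e)=e$, and $F$ has constant width $1$.

Let $\tau:=(\cos\phi,0,-\sin\phi)$ and $v:=(0,1,0)$. For $0<\phi<\pi$,

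$$R(e)=\varrho(\phi)\,\tau\tau^\top+\frac{x(\phi)}{\sin\phi}\,vv^\top.$$

Near zero we have $\varrho(s)=\frac14s^5\varrho'(s)$, so $x(\phi)\le\frac14\phi^5\varrho(\phi)$. Since $u(v)=v/2$,

$$\langle\tau,u(v)-u(e)\rangle=z(\phi)\sin\phi-x(\phi)\cos\phi\sim z(0)\phi\quad\text{as }\phi\downarrow0,$$

where $z(0)>0$. Consequently,

$$\frac{|u(v)-u(e)|_{R(e)}^2}{|v|_{R(e)}^2}\ge\frac{4\sin\phi}{\phi^5}\langle\tau,u(v)-u(e)\rangle^2\to\infty.$$

Hence (12) fails, and $\mathcal E(F)=\infty$.

The last example shows that the order $\sqrt\mu$ in Proposition 4.4 cannot be improved.

*Example* 5.3. In $\mathbb R^2$, take as targets the point $(0,1)$ and $k$ copies of each of the unit disks centered at $(\pm1,0)$. Let $\Omega$ be the vertical axis and $\mu:=k^{-2}$. As $k\to\infty$, the vertical derivatives of $T$ and $T_\mu$ at $(0,s/k)$ tend to

$$2s-1\quad\text{and}\quad2s\min\{1,s^2/2\}-1,$$

respectively. These functions change sign at $s=1/2$ and $s=1$. The distance between the minimizers is therefore $(\frac12+o(1))\sqrt\mu$.
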